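# Equal Ramps for Source Task Selection in Temporal Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal transfer learning trains policies at a few guidance hold durations and reuses them at all others. Cho, Li, Kim, and Wu base their greedy algorithm on a theorem that gives the best next training task and its exact gain. We prove that theorem in full from one sum-of-squares identity, which treats all cases together and also proves that their coarse-to-fine schedule is optimal. Their concluding theorem asserts that, with $K$ training tasks, the greedy algorithm is within $O(K^{-2})$ of the optimum. That theorem is false, first at $K=17$. We give a short proof of a replacement: the normalized gap is at most $1/(12K)$, with equality at $K=2$, and the order $1/K$ cannot be improved.

## I. Introduction

A driving advisory must be held long enough for a person to follow it. Each hold duration defines a separate reinforcement learning task, and training on all of them is expensive. Cho *et al.* [1] therefore train on a few *source tasks* and transfer the policies to the rest. Their Greedy Temporal Transfer Learning (GTTL) picks sources one at a time. Their Coarse-to-fine Temporal Transfer Learning (CTTL) spreads a known budget evenly.

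The result that defines GTTL, which we take as the main theorem, is the selection rule [1, Theorem 1]. Its proof writes the area as a function of the new source and differentiates, separately for different shapes of the performance curve. We instead count the right triangles lying above the curve. Their number and total width do not depend on where in a segment the source goes, so their area is least when their widths are equal.

This note makes two contributions:

- It proves the selection rule, including all three gain formulas, and the optimality of CTTL from a single identity. No objective has to be expressed in terms of the source location, and nothing is differentiated.
- It corrects the multistep guarantee [1, Theorem 5]. **That statement is false, so we do not prove it as written.** We give an exact counterexample and prove a bound with the right order and the best constant valid for all budgets.

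All proofs are self-contained.

## II. Related Work

### A. Sequential Facility Location

Under the assumptions of [1], source selection is the problem of minimizing the mean distance to a finite subset of an interval. The closest earlier work is that of Brancolini *et al.* [2]. Their Proposition 4.1 already gives the midpoint and trisection rules, with gains $1/8$ and $1/3$, by computing and optimizing one quadratic for each kind of segment. They also record the optimal $K$-point set, describe the greedy segment lengths, and list the first greedy configurations. Our lower bound for GTTL uses their observation that these lengths have the form $2^{-i}3^{-j}$.

Brancolini *et al.* further show that the ratio of greedy to optimal cost does not converge [2, Theorem 4.9]. This is already incompatible with [1, Theorem 5], which would force the ratio to tend to one. The qualitative obstruction is thus theirs. We point out the conflict and supply explicit constants.

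### B. Greedy Quantization and Packing

Luschgy and Pagès [3] prove that greedy quantization has the optimal order of error for broad classes of distributions. Cutting a domain into nearest-point cells and equalizing them by convexity is standard in quantization [4]. A weighted form of this idea appears in [1, Appendix C] for CTTL. Our simplification is to apply it to half-cells inside one segment, which removes both the weights and the separate optimizations.

Our multistep argument bounds the ratio of the largest to the smallest half-cell, in the spirit of farthest-point selection [5], [6]. It ends with the usual proof of the Kantorovich inequality. We do not know an earlier statement of the resulting factor $4/3$ for this problem.

## III. Temporal Transfer Learning

### A. Problem Definitions

Tasks are hold durations in $I=[\delta_{\min},\delta_{\max}]$, an interval of length $D>0$. After $k$ steps the set of sources is $S_k=\{\delta^1,\dots,\delta^k\}$. Let $J_k(\delta)$ be the best performance of any trained policy on task $\delta$, with $J_0=0$. The aggregate performance and the gain at step $k$ are

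$$A_k=\int_I J_k(\delta)\,d\delta,\qquad \Delta A_k=A_k-A_{k-1}.$$

GTTL chooses $\delta^k$ to maximize $\Delta A_k$, with ties broken arbitrarily.

### B. Modeling Assumptions

Assumptions 1–5 of [1] combine into the following.

**Assumption 1 (Linear transfer).** A policy trained at $s$ has performance $J^*-\theta|\delta-s|$ on task $\delta$, where $\theta>0$ and $J^*\ge\theta D$.

Hence $J_k(\delta)=J^*-\theta\operatorname{dist}(\delta,S_k)$ for $k\ge1$. As in [1], we take $J^*=\theta D$, so the ideal area is $A^*=\theta D^2$. A larger $J^*$ would add the same constant to every $A_k$ with $k\ge1$, changing no selection and no gap between algorithms. The *loss* on a subinterval is the integral of $J^*-J_k$ over it.

The sources cut $I$ into *segments*. On an *inner* segment both endpoints are sources, and the performance is a symmetric V. On an *outer* segment one endpoint is a source, and the performance rises linearly toward it. Before the first step the only segment is $I$.

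### C. Optimal Strategy for Source Task Selection

**Definition 1 (Ramp).** The tasks nearest to a given source form an interval. The source divides this interval into two parts, called its *ramps*. A ramp may have width zero.

The loss on a ramp of width $x$ is $\theta x^2/2$, the area of a right triangle. If an interval of length $\ell$ consists of $n$ ramps of widths $x_1,\dots,x_n$, its loss is therefore

$$\frac\theta2\sum_{i=1}^n x_i^2=\frac{\theta\ell^2}{2n}+\frac\theta2\sum_{i=1}^n\Bigl(x_i-\frac\ell n\Bigr)^2. \tag{1}$$

To check (1), expand the last sum and use $\sum x_i=\ell$.

**Theorem 1 (Greedy selection rule; [1, Theorem 1]).** *Let $[\delta_L,\delta_R]$ be a segment of length $\ell>0$ before step $k$. The unique source in it that maximizes the gain, and that gain, are as follows.*

| Case | $\delta^k$ | $\Delta A_k$ |
|---|---|---|
| $k=1$ | $(\delta_L+\delta_R)/2$ | $\frac34\theta\ell^2$ |
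| $k>1$, performance increasing | $(2\delta_L+\delta_R)/3$ | $\frac13\theta\ell^2$ |
| $k>1$, performance decreasing | $(\delta_L+2\delta_R)/3$ | $\frac13\theta\ell^2$ |
| $k>1$, performance symmetric | $(\delta_L+\delta_R)/2$ | $\frac18\theta\ell^2$ |

Every row says to make the ramps equal. The proof is in Appendix A.

### D. Theoretical Analysis of Repeated Selection

GTTL never creates a ramp while another more than three times as wide remains. This fact controls the loss at every budget. For $0<\varepsilon<1$, let $K^*(\varepsilon)$ be the first $K$ at which GTTL reaches area $(1-\varepsilon)A^*$.

**Theorem 2 (Coverage of GTTL).** *For every $K\ge1$,*

$$\frac{A^*}{4K}\le A^*-A_K^{\mathrm{GTTL}}\le\frac{A^*}{3K},$$

*with equality on the right at $K=2$. Consequently $\lceil 1/(4\varepsilon)\rceil\le K^*(\varepsilon)\le\lceil 1/(3\varepsilon)\rceil$.*

The proof is in Appendix B.

### E. Bounded Suboptimality

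CTTL divides $I$ into $K$ equal parts and trains at their midpoints.

**Lemma 3 (Optimality of CTTL; [1, Lemma 4]).** *CTTL is optimal among sets of $K$ sources, and $A_K^{\mathrm{CTTL}}=(1-\frac1{4K})A^*$. Any set $S$ of $K$ sources, with ramp widths $x_i$, falls short of it by*

$$G(S)=\frac\theta2\sum_{i=1}^{2K}\Bigl(x_i-\frac D{2K}\Bigr)^2. \tag{2}$$

*Proof.* Apply (1) to $I$ with $n=2K$. All ramps of CTTL have width $D/(2K)$. ∎

Write $G_K=A_K^{\mathrm{CTTL}}-A_K^{\mathrm{GTTL}}$.

**Theorem 4 (Suboptimality of GTTL).** *For every $K\ge1$,*

$$G_K\le\frac{A^*}{12K},$$

*with equality at $K=2$. For every $K\ge7$, also $G_K\ge A^*/(324K)$.*

The proof is in Appendix C. In contrast, [1, Theorem 5] asserts that

$$\frac{G_K}{A^*}\le B_K:=\begin{cases}\dfrac1{4K(K-1)}&\text{if }K=2^i+1\text{ for an integer }i\ge0,\\[2mm] \dfrac1{2(K-1)^2}&\text{otherwise.}\end{cases} \tag{3}$$

**Proposition 5 (Failure of the quadratic bound).**

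*(a) For GTTL, (3) holds for $2\le K\le16$. It fails for $K=17$ and for every $K\ge164$.*

*(b) For any sequence of distinct sources and any $n\ge1$,*

$$G(S_{2n})+G(S_{3n})\ge\frac{n-1}{288n^2}A^*.$$

*Thus no single sequence of sources has gap $O(K^{-2})$.*

The proof is in Appendix D. By part (b), no other rule for ordering segments or placing successive sources can rescue (3).

## IV. Exact Values for Small Budgets

Set $\theta=D=1$. Table I follows GTTL using Theorem 1. From each row to the next, every step splits a segment of the listed best kind. Other segments, including newly created ones, offer strictly less. The values therefore do not depend on how ties are broken.

**Table I. Segment lengths under GTTL**

| $K$ | Each outer segment | Inner segments | Best kind | Gain per step |
|---|---|---|---|---|
| 1 | $1/2$ | none | outer | $1/12$ |
| 3 | $1/6$ | $2\times\frac13$ | inner $1/3$ | $1/72$ |
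| 5 | $1/6$ | $4\times\frac16$ | outer | $1/108$ |
| 7 | $1/18$ | $4\times\frac16,\ 2\times\frac19$ | inner $1/6$ | $1/288$ |
| 11 | $1/18$ | $2\times\frac19,\ 8\times\frac1{12}$ | inner $1/9$ | $1/648$ |
| 13 | $1/18$ | $8\times\frac1{12},\ 4\times\frac1{18}$ | outer | $1/972$ |
| 15 | $1/54$ | $8\times\frac1{12},\ 4\times\frac1{18},\ 2\times\frac1{27}$ | inner $1/12$ | $1/1152$ |

The gain in the last row applies to steps 16 through 23. Subtracting the gains from the loss $1/4$ at $K=1$ gives Table II. Losses are exact. The allowance is the loss $1/(4K)+B_K$ permitted by (3), rounded down.

**Table II. Loss and allowance, in units of $1/31104$**

| $K$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| Loss | 5184 | 2592 | 2160 | 1728 | 1440 | 1152 | 1044 | 936 |
| Allowance | 7776 | 3888 | 3672 | 1944 | 1918 | 1542 | 1289 | 972 |

| $K$ | 10 | 11 | 12 | 13 | 14 | 15 | 16 | 17 |
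|---|---|---|---|---|---|---|---|---|
| Loss | 828 | 720 | 672 | 624 | 592 | 560 | 533 | **506** |
| Allowance | 969 | 862 | 776 | 706 | 647 | 597 | 555 | **486** |

The last column also locates an error in the argument for (3). Lemma 2 of [1] claims that GTTL always does at least as well as a "ghost cell" schedule, which takes the midpoint, then both endpoints, and then bisects. However, a greedy step is only optimal given its own history. At $K=17$ the ghost schedule is $\{0,\frac1{16},\dots,1\}$, whose loss $1/64=486/31104$ is smaller than that of GTTL.

Theorem 3 of [1] is affected too. Its first assertion rests on the same comparison and fails at $K=17$, $\varepsilon=1/64$. Its second says that $1+1/(4\varepsilon)$ steps are necessary, but GTTL reaches $\varepsilon=1/12$ in three. Theorem 2 above replaces both assertions.

## V. Conclusion

The midpoint rule, the trisection rule, and the CTTL schedule all follow from equalizing ramps. Repeated greedy selection keeps the ramps within a factor of three of one another, so its loss is at most $4/3$ of the optimum. Its gap from the optimum has order exactly $1/K$. This correction concerns the idealized model and does not bear on the traffic experiments of [1], whose budgets are at most 15.

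## Appendix A: Proof for Theorem 1

Let $b\in\{0,1,2\}$ be the number of endpoints of the segment that are sources. Repeating a source gains nothing. A new source changes the performance only within the segment, which then consists of $b+2$ ramps. On each side of the new source there are two equal ramps if that endpoint is a source, and one ramp otherwise.

By (1), the resulting loss is at least $\theta\ell^2/(2(b+2))$, with equality exactly when all these ramps are equal. This happens at exactly one point: the midpoint if $b=0$ or $b=2$, and one third of the way from the untrained endpoint if $b=1$. The untrained endpoint is $\delta_L$ when performance increases and $\delta_R$ when it decreases.

Before the step, the loss was $J^*\ell=\theta\ell^2$ if $b=0$. Otherwise the segment consisted of $b$ equal ramps and had loss $\theta\ell^2/(2b)$. For $b=0,1,2$, the gains in units of $\theta\ell^2$ are therefore

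$$1-\tfrac14=\tfrac34,\qquad \tfrac12-\tfrac16=\tfrac13,\qquad \tfrac14-\tfrac18=\tfrac18. \qquad ∎$$

## Appendix B: Proof for Theorem 2

All areas scale by $\theta D^2$, so from now on take $I=[0,1]$ and $\theta=1$. The lower bound is (1) with $n=2K$.

By Theorem 1, each step after the first does one of two things:

- It cuts one ramp into three of some width $z$, gaining $(3z)^2/3=3z^2$.
- It cuts two ramps into four of some width $z$, gaining $(4z)^2/8=2z^2$.

Any ramp of width $y$ present before the step lies in a segment offering gain $y^2/3$ or $(2y)^2/8=y^2/2$. Since the step is greedy, $y^2/3\le3z^2$, that is, $y\le3z$. Ramps are only ever subdivided. Hence, once a ramp of width $z$ has been created, no ramp is wider than $3z$. This also holds for the two equal ramps created by the first step.

Now let $z$ be the least of the $2K$ widths after step $K$. Each width satisfies $(x_i-z)(3z-x_i)\ge0$. Summing and using $\sum x_i=1$ bounds the loss:

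$$\frac12\sum_i x_i^2\le 2z-3Kz^2=\frac{1-(1-3Kz)^2}{3K}\le\frac1{3K}.$$

At $K=2$ the loss is $\frac14-\frac1{12}=\frac16$, so equality holds. The bounds on $K^*(\varepsilon)$ follow by comparing $1/(4K)$ and $1/(3K)$ with $\varepsilon$. ∎

## Appendix C: Proof for Theorem 4

Theorem 2 and Lemma 3 give $G_K\le\frac1{3K}-\frac1{4K}=\frac1{12K}$, with equality at $K=2$.

For the lower bound, let $K\ge7$ and put

$$P=[\tfrac16,\tfrac56],\qquad Q=[\tfrac1{18},\tfrac16]\cup[\tfrac56,\tfrac{17}{18}].$$

By Table I, after step 7 these sets consist of inner segments of lengths $1/6$ and $1/9$, respectively. Later steps can only bisect them. If $x$ is a ramp width in $P$ and $y$ is one in $Q$, then $x/y=3\cdot2^m$ for some integer $m$. This ratio is at most $3/4$ or at least $3/2$, so

$$\frac{(x-y)^2}{xy}=\frac xy+\frac yx-2\ge\frac1{12}.$$

The widths in $P$ sum to $2/3$, and those in $Q$ sum to $2/9$. Write (2) as a sum over pairs and keep only the pairs with one ramp in each set:

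$$G_K=\frac1{4K}\sum_{i<j}(x_i-x_j)^2\ge\frac1{4K}\cdot\frac1{12}\cdot\frac23\cdot\frac29=\frac1{324K}. \qquad ∎$$

## Appendix D: Proof for Proposition 5

(a) Table II covers $2\le K\le17$. For $K\ge164$ we have $(K-1)^2>162K$, so Theorem 4 gives

$$B_K\le\frac1{2(K-1)^2}<\frac1{324K}\le G_K.$$

(b) The set $S_{2n}$ has $2n-1$ inner segments. At least $n-1$ of them receive none of the next $n$ sources, so $S_{2n}$ and $S_{3n}$ share at least $2(n-1)$ ramps. By (2), a shared ramp of width $x$ contributes

$$\frac12\Bigl(x-\frac1{4n}\Bigr)^2+\frac12\Bigl(x-\frac1{6n}\Bigr)^2\ge\frac14\Bigl(\frac1{4n}-\frac1{6n}\Bigr)^2=\frac1{576n^2}$$

to $G(S_{2n})+G(S_{3n})$. Summing over the shared ramps proves the claim. ∎

## References

[1] J.-H. Cho, S. Li, J. Kim, and C. Wu, "Temporal transfer learning for traffic optimization with coarse-grained advisory autonomy," arXiv:2312.09436, 2023. Statement numbers refer to the version published in 2025.

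[2] A. Brancolini, G. Buttazzo, F. Santambrogio, and E. Stepanov, "Long-term planning versus short-term planning in the asymptotical location problem," *ESAIM Control Optim. Calc. Var.*, vol. 15, no. 3, pp. 509–524, 2009. Statement numbers refer to arXiv:math/0612718.

[3] H. Luschgy and G. Pagès, "Greedy vector quantization," *J. Approx. Theory*, vol. 198, pp. 111–131, 2015.

[4] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*. Berlin: Springer, 2000.

[5] T. F. Gonzalez, "Clustering to minimize the maximum intercluster distance," *Theoret. Comput. Sci.*, vol. 38, pp. 293–306, 1985.

[6] L. Pronzato and A. Zhigljavsky, "Quasi-uniform designs with optimal and near-optimal uniformity constant," arXiv:2112.10401, 2021.
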